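# How Many Shuffles Does a U-Statistic Need? Optimal Trade-offs in Distributed Pairwise Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data is spread over $N$ workers, a pairwise $U$-statistic can be approximated by reshuffling the records $T$ times and averaging local statistics. The excess variance is then of order $N/T$. We ask what the best use of $T$ shuffles is, allowing workers to send arbitrary kernel-dependent encodings of their data. For every kernel and every distribution on a finite alphabet, we determine the least variance of an unbiased scheme whose partial outputs do not cancel, up to a factor polynomial in the word length. It is given by a split of the kernel into a part that is sketched and a part whose records are routed according to their values. For nonnegative kernels of large effective rank, the formula remains valid when cancellations are allowed. For a high-dimensional Gaussian kernel with parameter $\beta\in(0,1)$, it shows that $N^{\beta^2+o(1)}$ shuffles are necessary and sufficient to match the complete statistic. For almost every sign kernel, we obtain the sharp constant: coding brings nothing, and random repartitioning is within a factor $1+T/N$ of optimal. A further lower bound covers all multi-hop algorithms with oracle access to the kernel.

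## 1 Introduction

Cluster computing frameworks alternate between local computation and *shuffles*, in which each worker receives about as much data as it can store. Shuffles are expensive, so their number is a natural measure of cost. A sample mean needs none. The criteria used in ranking, metric learning and kernel testing are instead averages over pairs, known as $U$-statistics, and most pairs are split between two workers.

Vogel, Bellet, Clémençon, Jelassi and Papa [1] proposed to repartition the data at random $T$ times and to average the local $U$-statistics. They computed the resulting variance exactly. With $N$ workers, it takes about $N$ shuffles to bring the pairwise component of the variance down to that of the complete statistic.

This describes one algorithm, and leaves open whether the trade-off is inherent in the problem. A worker could choose the destination of a record from its value. It could also send projections, parities or nonlinear summaries of its whole share. The usual information-theoretic bounds cannot decide whether this helps. They count the total number of bits sent, and a single shuffle already moves the entire dataset. The obstacle is that no worker receives more than a small part of it.

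Our main contribution is to determine this trade-off when messages and local computations are arbitrary.

- We identify a quantity $\Psi$ that gives the optimal variance for every kernel, among unbiased schemes whose partial outputs do not cancel (Theorems 1 and 2). The proof rests on a structural fact: any short summary of a sample is dominated by a few linear statistics together with a few records (Lemma 1).
- We allow cancellations for nonnegative kernels of large effective rank and for almost all sign kernels. In the second case the bound has the sharp constant (Theorem 3).
- When the kernel is an oracle, we show that repartitioning is minimax optimal for balanced samples, even among biased, adaptive, multi-hop algorithms (Theorem 4).

Repartitioning is therefore optimal in the worst case. It is also polynomially wasteful for kernels as common as the Gaussian one, even when these have no useful low-rank approximation.

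Section 2 reviews the background and earlier work. Section 3 presents the model, the estimator and its analysis. Section 4 extends the lower bound, Section 5 works out examples, and Section 6 lists open questions. All proofs are in the supplementary material.

## 2 Background

We first fix notation and recall the analysis of repartitioning. We then discuss existing lower bounds.

### 2.1 U-Statistics and Their Variance

As in the analysis of [1], we consider two independent i.i.d. samples $X_1,\dots,X_n\sim P$ and $Z_1,\dots,Z_m\sim Q$, with empirical measures $P_n$ and $Q_m$. The sample spaces are finite and every point has probability at least $2^{-w}$, so a record fits in $w$ bits. Given a kernel $h$, the parameter of interest and the complete $U$-statistic are
$$U(h)=\mathbb E\,h(X_1,Z_1),\qquad U_{\mathbf n}=\frac1{nm}\sum_{k,l}h(X_k,Z_l).$$
Let $h_1(x)=\mathbb E\,h(x,Z_1)$, $h_2(z)=\mathbb E\,h(X_1,z)$ and $h_0=h-h_1-h_2+U(h)$, with variances $\sigma_1^2$, $\sigma_2^2$ and $\sigma_0^2$. Hoeffding's decomposition [2] gives
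$$\operatorname{Var}U_{\mathbf n}=\frac{\sigma_1^2}{n}+\frac{\sigma_2^2}{m}+\frac{\sigma_0^2}{nm}.$$

An estimator $\widehat U$ is called *unbiased* if it is unbiased under every pair of distributions on the sample spaces. Since $(P_n,Q_m)$ is complete and sufficient, such an estimator satisfies [3]
$$\mathbb E[\widehat U\mid P_n,Q_m]=U_{\mathbf n},\qquad \operatorname{Var}\widehat U=\operatorname{Var}U_{\mathbf n}+\mathbb E(\widehat U-U_{\mathbf n})^2. \tag{1}$$

For kernels, $\int$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $P\otimes Q$. A kernel is also an integral operator from $L^2(Q)$ to $L^2(P)$, with operator norm $\|\cdot\|_{\rm op}$ and trace norm $\|\cdot\|_*$. We write $Pf$ for $\int f\,dP$. The letters $c$ and $C$ denote positive universal constants.

### 2.2 Repartitioning

Each of $N\ge2$ workers holds a shard $\mathcal R_i$ made of $n/N$ records of the first sample and $m/N$ of the second. Averaging the local statistics over $T$ independent random partitions of this form gives an incomplete $U$-statistic [4, 5]. By [1, Theorem 2], its variance is
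$$\operatorname{Var}U_{\mathbf n}+\frac{(N-1)\sigma_0^2}{nmT}. \tag{2}$$

### 2.3 Lower Bounds in Distributed Data Processing

One line of work bounds the number of bits that the machines send [6, 7]. For pairwise parameters, the closest result is that of Gopalan, Meka, Raghavendra, Singhal and Wigderson [8], who give two-party protocols and spectral and discrepancy lower bounds. Bounds of this type cannot exceed the size of the dataset, so they say nothing once $T\ge1$.

A second line bounds the load of each worker for joins and matrix products [9, 10, 11, 12]. There, each relevant pair or elementary product has to be produced by some worker. That is the very point in question when the output is one approximate number. Coded shuffling [13] lowers the cost of delivering a prescribed partition, and does not ask whether records need to be delivered at all.

Finally, strong round lower bounds for explicit problems in the unrestricted multi-hop model would imply new circuit lower bounds [14]. Chung, Ho and Sun [15] avoid this obstacle with a random oracle, for a function built to be sequential.

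## 3 Distributed Pairwise Estimation with Arbitrary Shuffles

### 3.1 Admissible Strategies

We keep the architecture of [1]: data is shuffled, each worker computes a number from what it received, and a master adds the numbers. The $T$ shuffles thus create $R=NT$ *tasks*. The content of the messages is unrestricted.

**Definition 1 (Scheme).** Let $\omega$ be shared randomness, independent of the data. In a $(T,S)$-*scheme*, worker $i$ sends to each task $r\le R$ a message $M_{ri}$, which is any function of $(\mathcal R_i,\omega)$. For fixed $\omega$, each message ranges over a prefix-free code, and the messages to one task have total length at most $S$ bits. The estimate is
$$\widehat U=\sum_{i=1}^N G_i(\mathcal R_i,\omega)+\sum_{r=1}^{R}F_r(M_{r1},\dots,M_{rN},\omega),$$
where the $G_i$ and $F_r$ are square integrable. All these maps may depend on $h$, $P$ and $Q$.

Repartitioning is a $(T,S)$-scheme with $S=(n+m)w/N$. We measure an unbiased scheme by
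$$\mathcal E(\widehat U)=\operatorname{Var}\widehat U-\operatorname{Var}U_{\mathbf n}+\sum_r\operatorname{Var}F_r .$$
This is the excess variance when each centered output $F_r-\mathbb EF_r$ is lost with probability $1/2$ and doubled otherwise.

We call a scheme *cancellation-free* if $\sum_r\operatorname{Var}F_r\le\operatorname{Var}\widehat U$. This holds whenever the outputs are nonnegatively correlated, as they are for the estimators of [1]. For such a scheme, $\operatorname{Var}\widehat U$ is within a factor $2$ of $\operatorname{Var}U_{\mathbf n}+\mathcal E(\widehat U)$.

Let $\ell=w+\lceil\log_2 (nm)\rceil+3$ be the word length. Throughout this section we assume
$$T\ge1,\qquad S\ge\max(n/N,\ m/N,\ 4N\ell). \tag{3}$$
This holds when a task can receive one shard, and can receive four words from every worker.

### 3.2 Proposed Approach

Our estimator combines two ways of spending the budget. The first is to sum a few features over all records. The second is to send a task the records accepted by a filter, so that important pairs meet more often than they would by chance.

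**Definition 2 (Filters and shuffle complexity).** A *filter* is a pair of functions $p,q$ with values in $[0,1]$ such that $nPp\le S$ and $mQq\le S$. Let $\Pi$ be the convex hull of the corresponding products $p(x)q(z)$. The *shuffle complexity* of $h$ is
$$\Psi=\sigma_0^2+\inf_{h_0=h'+h''}\left\{\frac NS\,\|h'\|_*^2+\min_{\pi\in\Pi}\int\frac{(h'')^2}{\pi}\right\},$$
with the convention $0/0=0$.

Fix a split $h_0=h'+h''$ and a random filter $(p,q)$ with $\pi(x,z)=\mathbb E[p(x)q(z)]$ and $\int (h'')^2/\pi<\infty$. Write the singular value decomposition $h'=\sum_j s_j\,f_j\otimes g_j$. Put $K=\lfloor S/(4N\ell)\rfloor$ and $t=NK/S$. Each task performs the following two steps with fresh randomness.

**Sketching.** Draw $j$ with probability $s_j/\|h'\|_*$. Each worker sends its local sums of $f_j-Pf_j$ and of $g_j-Qg_j$, rounded without bias to adjacent integers. The task forms the corresponding estimates $\hat a$ of $(P_n-P)f_j$ and $\hat b$ of $(Q_m-Q)g_j$. Let $F'$ be the average of $\|h'\|_*\,\hat a\hat b$ over $K$ independent repetitions.

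**Routing.** Draw $(p,q)$. Worker $i$ marks each of its records $X_k$ with probability $tp(X_k)$. It sends the number $c_i$ of marked records and, if $c_i>0$, $K$ draws with replacement from them. Giving each draw mass $c_i/(Kn)$ defines a measure $\hat\mu$. Define $\hat\nu$ in the same way from the second sample, and set
$$F''=\big((\hat\mu-tpP)\otimes(\hat\nu-tqQ)\big)\Big(\frac{h''}{t^2\pi}\Big).$$

The task outputs $F_r=(F'+F'')/R$. The linear terms are computed locally:
$$G_i=\frac1n\sum_{X_k\in\mathcal R_i}h_1(X_k)+\frac1m\sum_{Z_l\in\mathcal R_i}h_2(Z_l)-\frac{U(h)}N .$$

The two steps are forms of random features [16] and hashing-based estimation [17]. They have been combined before to approximate attention matrices [18]. Our point is that nothing else is needed, whatever the kernel.

### 3.3 Analysis

Our first result bounds the error of this estimator.

**Theorem 1.** *Under (3), a suitable split and random filter give an unbiased, cancellation-free $(T,S)$-scheme with*
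$$\mathcal E(\widehat U)\le C\ell^2\,\frac{\Psi}{nm\,NT}.$$

The second result shows that no encoding does substantially better.

**Theorem 2.** *Under (3), for every $h$, $P$ and $Q$, every unbiased $(T,S)$-scheme satisfies*
$$\mathcal E(\widehat U)\ge\frac{c}{\log^2(nm)}\,\frac{\Psi}{nm\,NT}.$$

Up to these factors, the least variance of an unbiased cancellation-free scheme is therefore
$$\operatorname{Var}U_{\mathbf n}+\frac{\Psi}{nm\,NT}. \tag{4}$$
Taking $h'=0$ and the constant filter $\pi=N^{-2}$ gives $\Psi\le(1+N^2)\sigma_0^2$, which recovers the order of (2).

Theorem 2 rests on the following description of what one task can learn. Fix $\omega$ and a task, with messages $M=(M_1,\dots,M_N)$. Define a positive semidefinite operator $J$ on $L^2(P)$ by
$$\langle f,Jf\rangle=\frac1n\operatorname{Var}\Big(\mathbb E\Big[\sum_k f(X_k)\,\Big|\,M\Big]\Big).$$
This is the Fisher information of the messages about $P$, per record, and $0\preceq J\preceq I$. Let $\operatorname{diag}(p)$ denote multiplication by $p$, and let $L=\log(5n^2m^2)$.

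**Lemma 1.** *If $S\ge N$, there are an operator $A\succeq0$ and a function $0\le p\le1$ such that*
$$J\preceq 2\big(A+\operatorname{diag}(p)\big),\qquad \operatorname{tr}A\le16\,S/N,\qquad nPp\le6LS .$$

The first term is the information in about $S/N$ linear statistics. The second is the information in about $LS$ records selected by value. Bounds on the trace of the Fisher information are standard [7]. Here we need control of the whole operator, because the information about a pairwise parameter involves a product of two such operators.

### 3.4 Practical Considerations

The estimator of Theorem 1 satisfies $\mathbb E[\widehat U\mid\text{data}]=U_{\mathbf n}$ and respects the load on every dataset. Its variance guarantee holds at the pair $(P,Q)$ to which it is tuned. Formula (4) thus describes the locally best unbiased estimator in the sense of Barankin [19]. A natural choice of $(P,Q)$ is the null hypothesis of a test.

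The lower bounds apply in particular to schemes that do not know $(P,Q)$. Whenever they match (2), no tuning is needed. We do not count local computation, which strengthens the lower bounds but leaves the cost of finding the best split unaddressed.

## 4 Extensions to Cancelling Outputs and Multi-Hop Algorithms

### 4.1 Cancelling Outputs

In coded computation, individual outputs often look like noise and only their sum is informative. We now show that this does not help for two large families of kernels. Define the total amplitude of a scheme as
$$\Lambda=\sum_i\sqrt{\operatorname{Var}G_i}+\sum_r\sqrt{\operatorname{Var}F_r}.$$
The scheme of Theorem 1 has $\Lambda\le C\ell\|h\|_2$. The next result tolerates far larger values and concerns the plain variance.

**Theorem 3.**

*(a) Assume (3), and let $h\ge0$ with $\|h\|_2=1$. Every unbiased $(T,S)$-scheme with $(1+\Lambda)\|h\|_{\rm op}\le(nm)^{-4}/100$ satisfies*
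$$\operatorname{Var}\widehat U\ge\max\Big\{\operatorname{Var}U_{\mathbf n},\ \frac{\Psi}{72\,nm\,NT}\Big\}.$$

*(b) Let $P$ and $Q$ be uniform on $\{0,1\}^w$, with $n=m$, $S=2nw/N$ and $1\le T<N$. Let $w\to\infty$ with $\log n=o(w)$. For all but a vanishing fraction of the kernels with values in $\{-1,1\}$, every unbiased $(T,S)$-scheme with $\log(1+\Lambda)=o(w)$ satisfies*
$$\operatorname{Var}\widehat U\ge(1-o(1))\,\frac{N}{(T+1)\,n^2},$$
*and this value is attained. The same holds for $h(x,z)=(-1)^{\langle x,z\rangle}$ if $NT=o(w)$.*

The optimal scheme in (b) is the classical rotation. In shuffle $u$, worker $i$ pairs its own $X$-records with the $Z$-records of worker $i+u \bmod N$. Random repartitioning, using the initial partition and $T$ new ones, has variance $(1+o(1))(N+T)/((T+1)n^2)$ by (2). It therefore loses only a factor $1+T/N$.

### 4.2 Multi-Hop Algorithms

In Definition 1, a message depends on one original shard. We can drop this restriction, together with unbiasedness and additive aggregation, if the kernel is available only through evaluations.

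An *oracle algorithm* runs in $T$ stages. Before each stage, a coordinator sets the state of every worker to an arbitrary string of at most $S$ bits. The coordinator knows all the data and all earlier answers, but cannot evaluate $h$. Each worker then uses its state and $\omega$ to evaluate $h$ at up to $B$ adaptively chosen pairs of $w$-bit strings. After the last stage, the coordinator outputs an estimate. This covers any pattern of coding, forwarding and feedback between workers with $S$ bits of memory.

**Theorem 4.** *Let $S\ge w\ge C\log(nmBT)$. For every oracle algorithm, there are distributions $P,Q$ on subsets of $\{0,1\}^w$ and a kernel with $|h|\le1$ and $\sigma_1=\sigma_2=0$ such that*
$$\mathbb E\big(\widehat U-U(h)\big)^2\ge\frac{c}{\min\{nm,\ NT(S/w)^2\}}.$$

For $n=m$, $S=2nw/N$ and $B\ge (n/N)^2$, repartitioning attains this bound up to a constant. The proof is a short compression argument in the spirit of [15].

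## 5 Worked Examples

We take $n=m$ and $S=2nw/N$, the load of one repartitioning, and assume (3). By (4), the pairwise variance becomes comparable to that of $U_{\mathbf n}$ after about $1+\Psi/(N\sigma_0^2)$ shuffles.

**Bounded kernels with a flat spectrum.** Suppose that $S\le n$, that $h_0$ has rank at most $d$, and that $\|h_0\|_{\rm op}^2\le C\sigma_0^2/d$ and $\|h_0\|_\infty\le C\sigma_0$. Then
$$\Psi\asymp\sigma_0^2\Big(1+\min\Big\{\frac{Nd}{S},\ \frac{n^2}{S^2}\Big\}\Big). \tag{5}$$
Up to powers of $\ell$, a cancellation-free scheme needs $1+N\min(1,d/n)$ shuffles. Sketching is optimal while the rank is below the sample size, and repartitioning is optimal beyond.

**The Gaussian kernel.** Let $P$ and $Q$ be uniform on $\{0,1\}^w$, and let $h(x,z)=\beta^{\|x-z\|^2}$ for a fixed $\beta\in(0,1)$. Suppose that $N=n^{a+o(1)}$ with $0<a<1/2$, that $\log n=o(w)$, and that $w=n^{o(1)}$. Then
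$$\Psi=\sigma_0^2\,N^{1+\beta^2+o(1)}. \tag{6}$$
The ratio $\|h\|_{\rm op}/\|h\|_2$ is smaller than any power of $1/n$, so Theorem 3(a) applies. For $T\le N$, the least variance of an unbiased scheme with $\Lambda\le n^{O(1)}\|h\|_2$ is
$$N^{o(1)}\Big(1+\frac{N^{\beta^2}}{T}\Big)\operatorname{Var}U_{\mathbf n}.$$
Thus $N^{\beta^2+o(1)}$ shuffles are necessary and sufficient, against about $N$ for repartitioning. The optimal filters are Hamming balls. Such filters, and their analysis by hypercontractivity, come from nearest neighbor search [20, 21]. Our theorems show that arbitrary encodings cannot beat them.

## 6 Future Work

We do not know whether (4) describes the plain variance for every kernel when cancellations are allowed. Theorem 3 proves this for two families only. Multi-hop algorithms that know the kernel are not covered either, and the obstacle of [14] suggests that this case is hard. It would also be useful to find the price of adapting to unknown $(P,Q)$, and to extend the formula to higher degrees.

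---

# SUPPLEMENTARY MATERIAL

## A Proof of Theorem 1

**Load.** A unit vector of $L^2(P)$ or $L^2(Q)$ is bounded by $2^{w/2}$, so each rounded sum fits in $\ell$ bits. Sketching and routing each cost at most $2K\ell$ bits per worker, and $4NK\ell\le S$. By (3), $K\ge S/(8N\ell)$, hence $1/(8\ell)\le t\le1$.

**Mean.** Given the data and the filter, $\hat\mu$ and $\hat\nu$ are independent, with means $tpP_n$ and $tqQ_m$. Averaging over the filter and over $j$ gives
$$\mathbb E[F'+F''\mid\text{data}]=\big((P_n-P)\otimes(Q_m-Q)\big)(h'+h'')=\frac1{nm}\sum_{k,l}h_0(X_k,Z_l).$$
Hence $\mathbb E[\widehat U\mid\text{data}]=U_{\mathbf n}$ for every dataset.

**Variance.** Rounding adds at most $1/4$ to the variance of a local sum. Given $j$, the variables $\hat a$ and $\hat b$ are therefore independent, with second moments at most $2/n$ and $2/m$. Thus
$$\mathbb E\operatorname{Var}(F'\mid\text{data})\le\frac{4\|h'\|_*^2}{Knm}.$$

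Fix the filter and a function $f$, and put $s=n/N$. The sum of $f$ over the marked records of one worker has variance at most $sP(tpf^2)$. Resampling adds at most
$$\mathbb E\Big[\frac{c_i}{K}\sum_{\text{marked}}f(X_k)^2\Big]\le sP(tpf^2)\,\frac{1+sP(tp)}{K}\le2sP(tpf^2),$$
because $sP(tp)\le K$. The covariance operator of $\hat\mu$ is thus at most $3\operatorname{diag}(tp)/n$, and similarly for $\hat\nu$. By independence,
$$\mathbb E[(F'')^2\mid p,q]\le\frac9{nm}\int t^2pq\,\frac{(h'')^2}{t^4\pi^2},\qquad\text{so}\qquad \mathbb E(F'')^2\le\frac{9}{t^2nm}\int\frac{(h'')^2}{\pi}.$$

For a nearly optimal split and $\pi$, we get $v:=\mathbb E\operatorname{Var}(F'+F''\mid\text{data})\le C\ell^2\Psi/(nm)$. The tasks are i.i.d. given the data, so
$$\operatorname{Var}\widehat U=\operatorname{Var}U_{\mathbf n}+\frac vR,\qquad \sum_r\operatorname{Var}F_r=\frac1R\Big(\frac{\sigma_0^2}{nm}+v\Big).$$
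This proves the bound and shows that the scheme is cancellation-free. Since $\Psi\le2N^2\sigma_0^2\le2nm\sigma_0^2$, it also gives $\Lambda\le C\ell\|h\|_2$. ∎

## B Proof of Lemma 1

The shards are independent and remain so given the messages. Hence $nJ=\sum_iC_i$, where
$$\langle f,C_if\rangle=\operatorname{Var}\Big(\mathbb E\Big[\sum_{X_k\in\mathcal R_i}f(X_k)\,\Big|\,M_i\Big]\Big).$$
Let $b_i$ be the entropy of $M_i$ in nats. The codes are prefix-free, so $\sum_ib_i\le S$.

**Step 1: a trace inequality.** Let $G=\sum_jf_j\otimes f_j$ be a nonzero positive semidefinite operator. Put $\phi(x)=(f_j(x))_j$ and $G(x,x)=|\phi(x)|^2$. We claim that
$$\operatorname{tr}(JG)\le\frac{16S}{N}\|G\|_{\rm op}+\frac{6LS}{n}\max_xG(x,x). \tag{7}$$
By scaling, assume $\max_xG(x,x)=1$.

Consider worker $i$, with $s=n/N$ records. As in [22], generate them as $X_k=Y_k^{\varepsilon_k}$, where the $2s$ variables $Y_k^\pm$ are i.i.d. with law $P$ and the signs $\varepsilon_k$ are independent and uniform. The unused variables $Y_k^{-\varepsilon_k}$ are independent of the shard. Let $\Gamma$ have columns $\phi(Y_k^+)-\phi(Y_k^-)$, and let $\bar\varepsilon=\mathbb E[\varepsilon\mid M_i,Y]$. By Jensen's inequality,
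$$\operatorname{tr}(C_iG)=\mathbb E\big|\mathbb E[\Gamma\varepsilon\mid M_i]\big|^2\le\mathbb E|\Gamma\bar\varepsilon|^2 .$$
We have $|\bar\varepsilon|^2\le s$. Pinsker's inequality and the independence of the signs give
$$\mathbb E|\bar\varepsilon|^2\le2I(\varepsilon;M_i\mid Y)\le2b_i .$$

Also $\Gamma\Gamma^\top\preceq2V$, where $V$ is the sum of $\phi\phi^\top$ over all $2s$ points. We use the following fact [23, Lemmas 3.4 and 5.8]: a sum $V$ of independent random matrices lying between $0$ and $I$ satisfies $\mathbb E\operatorname{tr}e^{V}\le\operatorname{tr}e^{(e-1)\mathbb EV}$. Here $\|\mathbb EV\|=2s\|G\|_{\rm op}$ and $\operatorname{tr}\mathbb EV\le2s$. Subtracting the dimension and using $e^x-1\le xe^x$, we obtain
$$\mathbb Ee^{\|V\|}\le1+\operatorname{tr}\big(e^{2\mathbb EV}-I\big)\le5s\,e^{4s\|G\|_{\rm op}}.$$
With $\tau=4s\|G\|_{\rm op}+\log(5s^2)$, this gives $\mathbb E(\|V\|-\tau)_+\le1/s$. Therefore
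$$\operatorname{tr}(C_iG)\le2\,\mathbb E\big[\|V\|\,|\bar\varepsilon|^2\big]\le4\tau b_i+2 .$$
Summing over $i$ and using $N\le S$ proves (7).

**Step 2: minimax.** The right side of (7) is the maximum of $\operatorname{tr}((A_0+\operatorname{diag}u)G)$ over all $A_0\succeq0$ with $\operatorname{tr}A_0\le16S/N$ and all $u\ge0$ with $nPu\le6LS$. Apply the minimax theorem, with $G$ ranging over positive semidefinite operators of trace one. It yields a single pair $(A_0,u)$ such that $J\preceq A_0+\operatorname{diag}u$.

**Step 3: truncation.** Let $D$ be multiplication by $\mathbf 1\{u\le1\}$. Set $A=DA_0D$ and $p=\min(u,1)$. Write $f=(f-Df)+Df$, and use $J\preceq I$ on the first part and Step 2 on the second:
$$\langle f,Jf\rangle\le2\|f-Df\|^2+2\langle Df,(A_0+\operatorname{diag}u)Df\rangle=2\langle f,(A+\operatorname{diag}p)f\rangle. \qquad∎$$

## C Proof of Theorem 2

**Duality.** Let $\|g\|_\Pi^2=\max_{\pi\in\Pi}\int\pi g^2$. By (3), the constant $N^{-2}$ belongs to $\Pi$, so
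$$\|g\|_2^2\le N^2\|g\|_\Pi^2. \tag{8}$$
The set $\Pi$ is compact and convex, and the minimax theorem gives
$$\sup_g\big\{2\langle h'',g\rangle-\|g\|_\Pi^2\big\}=\min_{\pi\in\Pi}\int\frac{(h'')^2}{\pi}.$$
The trace norm is dual to the operator norm, and the conjugate of a sum of finite convex functions is the infimal convolution of their conjugates. Hence
$$\Psi-\sigma_0^2=\sup_{g\ne0}\frac{\langle h_0,g\rangle^2}{(S/N)\|g\|_{\rm op}^2+\|g\|_\Pi^2}. \tag{9}$$

**A covariance identity.** Fix a kernel $g$ with degenerate part $g_0$. Call a pair $(k,l)$ *local* if its two records lie in the same shard. Split $\sum_{k,l}g_0(X_k,Z_l)$ into the sum $W_{\rm loc}$ over local pairs and the sum $W$ over the other pairs. Then
$$\mathbb E[U_{\mathbf n}W]=(1-1/N)\langle h_0,g\rangle,\qquad\mathbb E[G_iW]=0,\qquad\mathbb EW_{\rm loc}^2\le\frac{nm}{N}\|g\|_2^2 .$$
By (1), $\widehat U-U_{\mathbf n}$ is orthogonal to $W+W_{\rm loc}$. It follows that
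$$(1-1/N)\langle h_0,g\rangle=\mathbb E\big[(\widehat U-U_{\mathbf n})W_{\rm loc}\big]+\sum_r\operatorname{Cov}(F_r,W).$$
Put $I_r=\mathbb E\big(\mathbb E[W\mid M_{r1},\dots,M_{rN},\omega]\big)^2$. The Cauchy–Schwarz inequality gives
$$\tfrac14\langle h_0,g\rangle^2\le\mathcal E(\widehat U)\Big(\frac{nm}N\|g\|_2^2+\sum_rI_r\Big). \tag{10}$$

**One task.** Fix $r$ and $\omega$. Let $\mu_i$ be the conditional expectation of $\sum_{X_k\in\mathcal R_i}(\delta_{X_k}-P)$ given $M_{ri}$. Define $\nu_i$ likewise for the second sample. By conditional independence of the shards, the conditional expectation of $W$ is $\sum_{i\ne j}(\mu_i\otimes\nu_j)(g)$.

The pairs $(\mu_i,\nu_i)$ are centered and independent. So the term $(i,j)$ is orthogonal to every other term except possibly $(j,i)$. Let $J$ and $J'$ be the information operators of the two samples. The second moment is at most
$$2\sum_{i\ne j}\mathbb E\big[(\mu_i\otimes\nu_j)(g)^2\big]\le2nm\operatorname{tr}(JgJ'g^*).$$
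Lemma 1 provides $(A,p)$ for $J$ and $(A',q)$ for $J'$. Using first $J'\preceq I$ and then $p\le1$,
$$\begin{aligned}\operatorname{tr}(JgJ'g^*)&\le2\operatorname{tr}A\,\|g\|_{\rm op}^2+2\operatorname{tr}\big(\operatorname{diag}(p)\,gJ'g^*\big)\\&\le(2\operatorname{tr}A+4\operatorname{tr}A')\|g\|_{\rm op}^2+4\int pq\,g^2 .\end{aligned}$$
The pair $(p,q)/(6L)$ is a filter. Averaging over $\omega$,
$$I_r\le nm\big(192(S/N)\|g\|_{\rm op}^2+288L^2\|g\|_\Pi^2\big).$$

**Conclusion.** Insert this bound and (8) into (10), and use $R\ge N$. By (9), $\mathcal E(\widehat U)\ge c(\Psi-\sigma_0^2)/(L^2nmR)$. Next take $g=h_0$ in (10), with the trivial bound $I_r\le nm\sigma_0^2$. This gives $\mathcal E(\widehat U)\ge\sigma_0^2/(8nmR)$. The two inequalities together prove the theorem. ∎

## D Proof of Theorem 3

We show that, for any encoding, only pairs whose two records are both nearly identified by one task can contribute to the estimate. The use of a spectral norm to control weakly known inputs goes back to two-source extractors [24].

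A *mask* is the indicator of the complement of a union of at most $2R$ product sets. For a kernel $g$ and $\kappa>0$, define
$$\lambda(g)=\max_{\text{masks }\chi}\|\chi g\|_{\rm op},\qquad\gamma_\kappa(g)=\max\Big\{\int pq\,g^2:\ 0\le p,q\le1,\ \ nPp+mQq\le\kappa\Big\},$$
where $\chi g$ is the pointwise product. Note that $\|g\|_{\rm op}\le\lambda(g)$.

### D.1 A General Inequality

**Lemma 2.** *Let $(X,A,a)$ and $(Z,B,b)$ be independent triples, with $A,B\subseteq\{1,\dots,R\}$ and $a,b$ real. Suppose that $Z\sim Q$, that $X$ has density $\varrho$ with respect to $P$, and that $\varrho(X)\le\tau$ whenever $a\ne0$. Then*
$$\big|\mathbb E[ab\,\mathbf 1\{A\cap B=\emptyset\}\,g(X,Z)]\big|\le\lambda(g)\sqrt{\tau\,\mathbb Ea^2\,\mathbb Eb^2}.$$
*The same holds with the roles of the two triples exchanged.*

*Proof.* Represent $(A,a)$ as a function of $(X,\xi)$ and $(B,b)$ as a function of $(Z,\xi')$, with $X,Z,\xi,\xi'$ independent. For fixed $\xi$ and $\xi'$, the indicator is a mask $\chi$, and the expectation equals $\langle\varrho a,(\chi g)b\rangle_{L^2(P)}$. Moreover $\|\varrho a\|^2_{L^2(P)}\le\tau\,\mathbb E[a^2\mid\xi]$. Averaging over $\xi$ and $\xi'$ finishes the proof. ∎

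**Proposition 1.** *Let $\|h\|_2=\|g\|_2=1$ and $\Delta>2$. Put $\kappa=S/(\Delta-2)$ and $\eta=4(nm)^2\,2^{\Delta/2}(1+\Lambda)\lambda(g)$. Every unbiased $(T,S)$-scheme satisfies*
$$\operatorname{Var}\widehat U\ge\frac{(\langle h_0,g\rangle-\eta)_+^2}{nm/N+nmR\,\gamma_\kappa(g)+\eta}.$$

*Proof.* Write $\lambda=\lambda(g)$.

**Recognized records.** Fix $\omega$. For $X_k\in\mathcal R_i$, let $\varrho$ be the density with respect to $P$ of $X_k$ given $M_{ri}$. Say that task $r$ *recognizes* $X_k$ if $\varrho(X_k)>2^\Delta$. Use the same definition for the $Z_l$. Each such event depends on one shard only.

The function $\varrho\log\varrho-\varrho+1$ is nonnegative, and it is at least $\varrho(\Delta\log2-1)$ when $\varrho>2^\Delta$. Hence
$$I(X_k;M_{ri})\ge(\Delta\log2-1)\,\mathbb P(r\text{ recognizes }X_k).$$
The records of a shard are independent, so their mutual informations with $M_{ri}$ add up to at most its entropy. Consequently a task recognizes at most $\kappa$ records on average. Put
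$$p_r(x)=\frac1n\sum_k\mathbb P(r\text{ recognizes }X_k\mid X_k=x),$$
and define $q_r$ similarly. Then $nPp_r+mQq_r\le\kappa$.

Let $c_{kl}=1$ if the pair $(k,l)$ is local or if some task recognizes both of its records, and let $c_{kl}=0$ otherwise. Set
$$W_1=\sum_{k,l}c_{kl}\,g(X_k,Z_l),\qquad W_0=\sum_{k,l}(1-c_{kl})\,g(X_k,Z_l).$$
The linear Hoeffding components of $g$ have norm at most $\lambda$. By (1),
$$\operatorname{Cov}(\widehat U,W_0+W_1)=\operatorname{Cov}(U_{\mathbf n},W_0+W_1)\ge\langle h_0,g\rangle-(n+m)\lambda. \tag{11}$$

**The estimate is nearly uncorrelated with $W_0$.** Center all outputs. Fix $X_k\in\mathcal R_i$ and $Z_l\in\mathcal R_j$ with $i\ne j$. Let $A$ and $B$ be the sets of tasks that recognize them, so that $1-c_{kl}=\mathbf 1\{A\cap B=\emptyset\}$. Fix a task $r$. When $A\cap B=\emptyset$, either $r\notin A$, or $r\in A$ and $r\notin B$.

For the first case, condition on $\omega$, on $M_{ri}$ and on all shards other than $i$ and $j$. Then $F_r$ is a function of shard $j$, which is still independent of shard $i$. Lemma 2 applies with $a=\mathbf 1\{r\notin A\}$, $b=F_r$ and $\tau=2^\Delta$.

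For the second case, condition on $M_{rj}$ instead of $M_{ri}$. Apply the exchanged form of the lemma with $a=F_r\mathbf 1\{r\in A\}$ and $b=\mathbf 1\{r\notin B\}$. After averaging, the two cases give
$$\big|\mathbb E[F_r(1-c_{kl})g(X_k,Z_l)]\big|\le2\lambda2^{\Delta/2}\sqrt{\operatorname{Var}F_r}.$$
A local output depends on at most one of the two shards, so Lemma 2 applies to it with $\tau=1$. Summing,
$$|\operatorname{Cov}(\widehat U,W_0)|\le2nm\,\lambda\,2^{\Delta/2}\Lambda. \tag{12}$$

**The second moment of $W_1$.** By independence of the shards and a union bound over tasks, the diagonal terms contribute at most
$$\frac{nm}N+nm\sum_r\mathbb E\int p_rq_r\,g^2\le\frac{nm}N+nmR\,\gamma_\kappa(g).$$

Now take distinct pairs $(k,l)$ and $(k',l')$, ordered so that $(k,l)$ is not local unless both are. Condition on $\omega$ and on every record except $X_k$ and $Z_l$.

If $(k,l)$ is not local, every recognition event depends on at most one of these two records. So $c_{kl}$ and $c_{k'l'}$ are each indicators of a union of at most $R$ product sets, and their product is a signed sum of four masks. If both pairs are local, the product equals $1$.

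The factor $g(X_{k'},Z_{l'})$ depends on at most one of $X_k$ and $Z_l$, and its conditional $L^2$ norm has mean at most $1$. Each off-diagonal term is therefore at most $4\lambda$, and
$$\mathbb EW_1^2\le nm/N+nmR\,\gamma_\kappa(g)+\eta .$$

By (11) and (12), $\operatorname{Cov}(\widehat U,W_1)\ge\langle h_0,g\rangle-\eta$. The Cauchy–Schwarz inequality concludes the proof. ∎

### D.2 Proof of Part (a)

Let $\pi$ minimize $\int h^2/(\pi+N^{-2})$ over $\Pi$, and let $\rho\ge1/2$ be the minimum. Put $g=h/(\pi+N^{-2})$, so that $\langle h,g\rangle=\rho$. First-order optimality gives $\int\pi'g^2\le\int\pi g^2\le\rho$ for every $\pi'\in\Pi$. Thus $\|g\|_\Pi^2\le\rho$.

Let $\hat g=g/\|g\|_2$. By (8), $\langle h,\hat g\rangle\ge\sqrt\rho/N\ge1/(2N)$. We have $h/2\le g\le N^2h$, and the operator norm is monotone on nonnegative kernels. Hence $\lambda(\hat g)\le2N^2\|h\|_{\rm op}$. Also
$$\|h-h_0\|_2\le\|h-h_0\|_*\le3\|h\|_{\rm op}.$$

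Apply Proposition 1 to $\hat g$ with $\Delta=3$, so that $\kappa=S$. Since $N^2\le nm$, the hypothesis gives $\eta+3\|h\|_{\rm op}\le1/(4N)$. The numerator is then at least $\langle h,\hat g\rangle^2/4$. By (8), the denominator is at most $3nmR\|\hat g\|_\Pi^2$. Therefore
$$\operatorname{Var}\widehat U\ge\frac{\rho}{12\,nmR}.$$
Finally, use $h'=h_0-h$, $h''=h$ and $(\pi+N^{-2})/2\in\Pi$ in Definition 2. This gives $\Psi\le2+2\rho\le6\rho$. The other term in the maximum comes from (1). ∎

### D.3 Proof of Part (b)

Let $d=2^w$, and let $H$ be a uniformly random $d\times d$ sign matrix. For a fixed mask $\chi$ and Euclidean unit vectors $u,v$, Hoeffding's inequality gives $\mathbb P(u^\top(\chi H)v>x)\le e^{-x^2/2}$. There are at most $2^{4Rd}$ masks. The matrix norm is at most twice the maximum over two $1/4$-nets, each of size at most $9^d$. By a union bound, all masked matrices have norm at most $C\sqrt{Rd}$ with probability at least $1-e^{-d}$. Dividing by $d$ gives $\lambda(h)\le C\sqrt R\,2^{-w/2}$.

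The inner product kernel has $\|h\|_{\rm op}=2^{-w/2}$. Deleting one product set at most doubles the norm, so $\lambda(h)\le4^R2^{-w/2}$.

In both cases $\lambda(h)\le2^{-(1/2-o(1))w}$. Since $|U(h)|$, $\sigma_1$ and $\sigma_2$ are at most $\lambda(h)$, we have $\sigma_0^2\to1$. Apply Proposition 1 with $g=h$ and $\Delta=(1-\delta)w$, where $\delta\to0$ slowly enough that $\eta\to0$. Then $\kappa=(1+o(1))\,2n/N$. As $h^2=1$, we have $n^2\gamma_\kappa(h)\le\kappa^2/4$. The denominator is therefore at most $(1+o(1))(T+1)n^2/N$, which proves the lower bound.

The rotation scheme averages $N(T+1)$ block statistics, including the initial ones. It gives all records the same weight and repeats no pair. Its variance is
$$\frac{\sigma_1^2+\sigma_2^2}{n}+\frac{N\sigma_0^2}{(T+1)n^2},$$
which matches the lower bound. ∎

## E Proof of Theorem 4

Put $D=2^{\lfloor w/2\rfloor}$, $\kappa=\lceil8S/w\rceil$, $V=\min(nm,NT\kappa^2)$ and $\delta=1/(8\sqrt V)$.

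Draw independent uniform injections $a,b:\mathbb Z_D\to\{0,1\}^w$, and let $P,Q$ be uniform on their images. Draw a uniform sign $\zeta$, and then i.i.d. signs $(y_j)_{j\in\mathbb Z_D}$ with mean $\zeta\delta$. Set $h(a_i,b_j)=y_{i+j}$, and $h=0$ elsewhere. Then $\sigma_1=\sigma_2=0$, and $U(h)$ is the average of the $y_j$. For $C$ large, each of the following three events has probability at most $0.02$.

1. *Some evaluation has its first argument in the support of $P$, or its second in the support of $Q$, at a point outside the corresponding sample.* Consider the modified run in which the oracle answers $0$ except on pairs of sample points. It agrees with the true run until this event occurs. It does not depend on the unsampled values of $a$ and $b$. So the probability is at most $2NTBD/2^w$.

2. *In some stage, at least $\kappa$ records occur as arguments of one worker's evaluations.* Condition on $a,b,y,\omega$. A worker, a stage and a state then determine the list of evaluations. A fixed list contains $\kappa$ records in their respective positions with probability at most $((n+m)B/D)^\kappa\le2^{-w\kappa/4}\le2^{-2S}$. There are at most $NT2^{S+1}$ lists, and $S\ge w$.

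3. *$|U(h)-\zeta\delta|>\delta/2$.* By Chebyshev's inequality, this has probability at most $256V/D$.

Outside the first two events, the algorithm depends on at most $V$ adaptively chosen entries of $y$. Consider the test that knows $a$, $b$, $\omega$ and the data, simulates the algorithm with at most $V$ reads of $y$, and returns the sign of the estimate. Its observations under $\zeta=1$ and $\zeta=-1$ have Kullback–Leibler divergence at most $4V\delta^2=1/16$. By Pinsker's inequality, it errs with probability at least $0.4$.

Hence $|\widehat U-U(h)|\ge\delta/2$ with probability at least $1/3$. Some realization of $(P,Q,h)$ therefore has mean squared error at least $\delta^2/12$. Since $\kappa\le9S/w$, the theorem follows. ∎

## F Details on the Examples of Section 5

**Proof of (5).** For the upper bound, take either $h'=h_0$, for which $\|h_0\|_*^2\le d\sigma_0^2$, or $h''=h_0$ with $\pi=(S/n)^2$. For the lower bound, take $g=h_0$ in (9) and use $\|h_0\|_\Pi^2\le\|h_0\|_\infty^2(S/n)^2$. ∎

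**Proof of (6).** The kernel is nonnegative and translation invariant. So $h_0=h-U(h)$ and
$$\|h\|_{\rm op}=U(h)=\Big(\frac{1+\beta}2\Big)^w,\qquad\|h\|_2^2=\Big(\frac{1+\beta^2}2\Big)^w .$$
Thus $\|h\|_{\rm op}/\|h\|_2$ is exponentially small in $w$, and $\sigma_0^2\sim\|h\|_2^2$. Note also that $n/S=N^{1-o(1)}$.

The function $h^2/\|h\|_2^2$ is the density of a pair whose coordinates differ independently with probability $\beta^2/(1+\beta^2)$. Its correlation is $\alpha=(1-\beta^2)/(1+\beta^2)$. The two-function hypercontractive inequality [25] states that $\mathbb E[p(X)q(Z)]\le\|p\|_{1+\alpha}\|q\|_{1+\alpha}$ for such a pair. Since $2/(1+\alpha)=1+\beta^2$, we get
$$\|h\|_\Pi^2\le\|h\|_2^2\,(S/n)^{1+\beta^2}.$$
Taking $g=h$ in (9) gives the lower bound.

For the upper bound, take $h'=-U(h)$, whose cost is negligible, and $h''=h$. Write records as sign vectors and draw a uniform sign vector $v$. Let $p=q$ be the indicator of $\{x:\langle v,x\rangle\ge\tau\}$, where $\tau=\sqrt{2w\log(n/S)}$. By Hoeffding's inequality, this is a filter.

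Suppose that $x$ and $z$ differ in $j$ coordinates. Then $\langle v,x\rangle=Y+Y'$ and $\langle v,z\rangle=Y-Y'$, where $Y$ and $Y'$ are independent sums of $w-j$ and $j$ random signs. Both points are accepted if $Y\ge\tau+2\sqrt w$ and $|Y'|\le2\sqrt w$. The second event has probability at least $3/4$.

Fix a small $\epsilon>0$. Since $\sqrt w\ll\tau\ll w$, the moderate deviation estimate for binomial tails gives
$$\mathbb P(Y\ge\tau+2\sqrt w)=\exp\Big(-\frac{(1+o(1))\tau^2}{2(w-j)}\Big)\ge N^{-1-\beta^2-O(\epsilon)-o(1)},$$
uniformly over $j\le w\big(\beta^2/(1+\beta^2)+\epsilon\big)$. The remaining pairs carry at most a fraction $e^{-2\epsilon^2w}$ of $\|h\|_2^2$. Mixing this filter equally with the constant filter $\pi=N^{-2}$, we obtain
$$\int\frac{h^2}{\pi}\le C\|h\|_2^2\Big(N^{1+\beta^2+O(\epsilon)+o(1)}+N^2e^{-2\epsilon^2w}\Big).$$
The last term tends to zero because $\log N=o(w)$. As $\epsilon$ is arbitrary, (6) follows. ∎
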